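# Taylor Envelopes: A Short Proof of the Optimal Approximation Rate of PolyReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Activations that combine ReLU with its powers give neural networks strong approximation guarantees. Zhuo et al. (2025) showed that PolyReLU networks of size $O(\epsilon^{-d/n})$ approximate every function in the unit ball of $\mathcal W^{n,\infty}([-1,1]^d)$ to uniform error $\epsilon$. Existing proofs of this rate join local polynomials by a partition of unity, or draw on spline, wavelet or global polynomial approximation. In this paper, we give a proof that needs none of these. We subtract from each Taylor polynomial its own remainder bound and take the **maximum** over a grid. Every term lies below the target and the nearest term lies close to it, so the error estimate takes one line. Elementary identities then turn the maximum into a network. The argument extends the classical envelope formula for Lipschitz functions to all orders of smoothness.

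## 1 Introduction

A basic measure of the expressivity of an activation function is the network size needed to approximate a smooth function. For functions of $d$ variables with bounded derivatives up to order $n$, Yarotsky (2017) constructed ReLU networks with error $\epsilon$ and size $O(\epsilon^{-d/n}\ln(1/\epsilon))$. The main theorem of Zhuo et al. (2025, Theorem 3) removes the logarithm for PolyReLU networks, which multiply exactly. Their proof follows Yarotsky's scheme, and much of it is spent on joining local approximations. One builds bump functions that sum to one, tracks their supports and overlaps, represents them by networks, and multiplies them by Taylor polynomials.

In this paper, we observe that the Taylor polynomials need not be cut off. Taylor's remainder bound holds on the whole cube. A Taylor polynomial lowered by this bound therefore stays below the target everywhere, however inaccurate it becomes far from its center. Inside a maximum, such a term can do no harm. For $n=1$ this is the envelope of McShane (1934), which Beck et al. (2019) and Jentzen & Riekert (2020) implemented with ReLU networks.

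Our contributions are as follows.

- We prove the theorem of Zhuo et al. (2025) for all $n$, $d$ and $\epsilon$ from Taylor's inequality and four algebraic identities. The entire proof is in Appendices A.1–A.3.
- We show that the resulting network approximates from below, has an architecture independent of the target, and has weights bounded independently of $\epsilon$.
- As complements, we adapt the construction to constant depth and to a single prescribed activation, and we include the classical argument for the matching lower bound.

Section 2 defines the networks and the envelope, and Section 3 states the results. Section 4 compares the argument with earlier work, and Section 5 concludes.

## 2 Taylor Envelopes

This section fixes the setting and gives the approximant in closed form.

**PolyReLU networks.** Write $\sigma(u)=\max\{u,0\}$ and $\sigma^i(u)=\sigma(u)^i$. A PolyReLU activation of order $r$ has the form
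$$
\rho(u)=a_0+\sum_{i=1}^r a_i\,\sigma^i(u),\qquad a_i\in\mathbb R .
$$
We fix any $r\ge2$, as the proof of Zhuo et al. (2025) also does. Then $\sigma$ and $\sigma^2$ are both PolyReLU activations.

A PolyReLU network alternates affine maps with coordinatewise PolyReLU activations, and begins and ends with an affine map. We use one activation per layer and no skip connections. The *size* is the number of neurons plus the number of connections, where a connection is a weight not fixed at zero. Up to a constant factor, this bounds the total number of parameters. Constants in $O(\cdot)$ depend only on $n$, $d$ and $r$.

**Target functions.** For integers $n,d\ge1$, let $F_{n,d}$ be the unit ball of $\mathcal W^{n,\infty}([-1,1]^d)$. It consists of the functions whose weak derivatives satisfy $\|D^\alpha f\|_\infty\le1$ for all multi-indices with $|\alpha|\le n$. As usual, we identify $f$ with its representative in $C^{n-1}([-1,1]^d)$ (Adams & Fournier, 2003).

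**The envelope.** For $f\in F_{n,d}$ and $y\in[-1,1]^d$, define the *Taylor minorant*
$$
q_y(x)=\sum_{|\alpha|<n}\frac{D^\alpha f(y)}{\alpha!}(x-y)^\alpha-\frac{\|x-y\|_1^n}{n!}. \tag{1}
$$
Cut $[-1,1]^d$ into $N^d$ subcubes of side $2/N$, and let $Y_N$ be the set of their centers. Our approximant is the *Taylor envelope*
$$
g_N(x)=\max_{y\in Y_N}q_y(x). \tag{2}
$$

## 3 Theoretical Analysis

The analysis has two steps: we bound the error of one minorant, and we count the cost of computing the envelope. All proofs are in Appendix A.

### 3.1 Approximating Smooth Functions by Taylor Minorants

The first lemma is Taylor's inequality written in one-sided form.

**Lemma 1.** *For every $f\in F_{n,d}$ and all $x,y\in[-1,1]^d$,*
$$
0\le f(x)-q_y(x)\le\frac{2}{n!}\|x-y\|_1^n .
$$

The left inequality will be used for all centers, and the right inequality only for the nearest one.

### 3.2 Representing Envelopes with PolyReLU Networks

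Each minorant is a polynomial of degree $n$ in the $d+1$ quantities $x_1-y_1,\dots,x_d-y_d$ and $\|x-y\|_1$. It therefore has constant cost, as does the maximum of two numbers.

**Lemma 2.** *If $N$ is a power of two, then $g_N$ is computed exactly by a PolyReLU network of size $O(N^d)$.*

### 3.3 Approximation in Sobolev Spaces

Taking $N$ of order $\epsilon^{-1/n}$ gives the main result.

**Theorem 1** (Theorem 3 of Zhuo et al., 2025). *Let $n,d\ge1$ be integers and let $\epsilon\in(0,1)$. Every $f\in F_{n,d}$ admits a PolyReLU network $g$ of size $O(\epsilon^{-d/n})$ with*
$$
\max_{x\in[-1,1]^d}|f(x)-g(x)|<\epsilon .
$$

Our network also satisfies $g\le f$, and its architecture does not depend on $f$. Its parameters are $O(1)$ in magnitude and are affine functions of the numbers $D^\alpha f(y)$ in (1). In particular, they depend continuously on $f$ in the Sobolev norm. Among methods with this continuity property, the size $O(\epsilon^{-d/n})$ is optimal (DeVore et al., 1989); see Appendix B.

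Theorem 1 leaves the depth and the activation coefficients free. Our network has $n+d\log_2N$ hidden layers, each using $\sigma$ or $\sigma^2$. The following complement shows that the method needs neither freedom. It plays no part in the proof of Theorem 1.

**Theorem 2.** *Let $\rho$ be any PolyReLU activation with $a_i\ne0$ for some $i\ge2$. Theorem 1 holds for networks with $n+d+1$ hidden layers that use $\rho$ at every neuron.*

## 4 Related Work

**Partitions of unity** give the standard elementary route to these rates. Yarotsky (2017) used them for ReLU networks, Boullé et al. (2020) for rational networks, Goverse et al. (2023) for networks with ReLU and square activations, and Zhuo et al. (2025) for PolyReLU networks. The textbook treatment of Petersen & Zech (2024) uses a partition of unity on a simplicial mesh.

Our proof shares two ingredients with this route: Taylor's inequality and multiplication by squaring. It removes the localization stage, that is, the bump functions, their summation identity, the support and overlap estimates, their network representations, and their products with polynomials. A maximum takes the place of that stage. The only geometric fact we use is that every point is near some center.

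**Classical approximation schemes** give a second route, in which a network reproduces an approximant supplied by another theorem. For rectified power units, Mhaskar (1993) and Belomestny et al. (2022) use splines, and Ali & Nouy (2020) use wavelets. Li et al. (2019) use global polynomials and obtain weighted $L_2$ estimates; a uniform estimate along those lines calls for a multivariate Jackson theorem. The product identity in (4) below appears in their Lemma 2.1. Our argument needs no approximation theorem beyond Taylor's. Some of these works also control derivatives or treat Besov spaces, which we do not attempt.

**Envelopes of minorants** are an old idea. For $n=1$, formula (2) reads $\max_y\{f(y)-\|x-y\|_1\}$, the extension formula of McShane (1934). Beck et al. (2019) and Jentzen & Riekert (2020) realize it with ReLU networks, the latter in logarithmic depth. The case $n=1$ of our proof is theirs. For $n=2$, maxima of quadratic minorants underlie max-plus methods in optimal control (Akian et al., 2006; Gaubert et al., 2011). Taylor polynomials of arbitrary order, corrected by a power of the distance, are standard models in optimization (Birgin et al., 2017). Our contribution is to use the envelope of such models to obtain the network approximation rate for every $n$. We know of no earlier proof along these lines.

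## 5 Conclusions

We have derived the optimal approximation rate of PolyReLU networks from one explicit formula, a maximum of lowered Taylor polynomials. The quadratic part of the activation evaluates the polynomials, and the ReLU part measures distances and selects the largest value. Since every term lies below the target, the error at a point is controlled by a single Taylor remainder.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Put $z=x-y$. By (1), the claim is equivalent to
$$
\Bigl|f(x)-\sum_{|\alpha|<n}\frac{D^\alpha f(y)}{\alpha!}z^\alpha\Bigr|\le\frac{\|z\|_1^n}{n!}. \tag{3}
$$
If $f$ is smooth, the $n$-th derivative of $t\mapsto f(y+tz)$ has absolute value at most $\sum_{i_1,\dots,i_n}|z_{i_1}\cdots z_{i_n}|=\|z\|_1^n$. Taylor's theorem on $[0,1]$ then gives (3).

For general $f$ and interior points $x,y$, apply this to mollifications of $f$ near the segment $[x,y]$. Their derivatives of order $n$ are bounded by $1$, and those of order less than $n$ converge pointwise to the derivatives of $f$. So (3) passes to the limit, and it extends to boundary points by continuity. ∎

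### A.2 Proof of Lemma 2

Say that a layer *supplies* a function if that function is an affine combination of the layer's outputs. We use the identities
$$
\begin{aligned}
u&=\sigma(u)-\sigma(-u),\\
|u|&=\sigma(u)+\sigma(-u),\\
4uv&=\sigma^2(u+v)+\sigma^2(-u-v)-\sigma^2(u-v)-\sigma^2(v-u),\\
\max\{u,v\}&=\sigma(u-v)+\sigma(v)-\sigma(-v).
\end{aligned} \tag{4}
$$

Fix $y$. The $2d$ neurons $\sigma(\pm(x_i-y_i))$ supply $z=x-y$ and $s=\|z\|_1$. Suppose a layer supplies all monomials in $(z,s)$ of degree at most $k$, where $k\ge1$. Every monomial of degree at most $k+1$ is a product of two of these, the constant $1$ included. A further $\sigma^2$ layer therefore supplies all such monomials, with four neurons each. Since $q_y$ is a polynomial of degree $n$ in $(z,s)$, it is supplied by a block of $n$ layers whose size depends only on $n$ and $d$.

Place the $N^d$ blocks side by side and take maxima in pairs along a complete binary tree. This adds $N^d-1$ gates of three $\sigma$ neurons each. Each gate reads only two blocks or two earlier gates, so it has $O(1)$ incoming connections. The total size is $O(N^d)$. ∎

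### A.3 Proof of Theorem 1

Let $N$ be the power of two with $2d\,\epsilon^{-1/n}<N\le4d\,\epsilon^{-1/n}$. By Lemma 2, $g_N$ is a PolyReLU network of size $O(N^d)=O(\epsilon^{-d/n})$.

Given $x\in[-1,1]^d$, let $y$ be the center of a subcube containing $x$, so that $\|x-y\|_1\le d/N$. By Lemma 1, every term of the maximum (2) is at most $f(x)$, and
$$
0\le f(x)-g_N(x)\le f(x)-q_y(x)\le\frac{2}{n!}\Bigl(\frac dN\Bigr)^n<\epsilon .
$$
This proves the theorem. ∎

### A.4 Proof of Theorem 2

We use two standard devices: splitting a grid into separated subgrids (see Yarotsky, 2018), and taking difference quotients of an activation (see Pinkus, 1999). Choose $N$ as in Appendix A.3, with $\epsilon/2$ in place of $\epsilon$.

**Part 1: constant depth.** For $y\in Y_N$, set
$$
b_y(x)=\sum_{i=1}^d\sigma\bigl(N|x_i-y_i|-1\bigr),\qquad h_y=\sigma(1+q_y-2b_y).
$$
Since $q_y\le f$ and $|f|\le1$, we have $0\le h_y\le1+f$ on $[-1,1]^d$. On the subcube of $y$ we have $b_y=0$, and hence $h_y\ge1+q_y$. As in Appendix A.3, the function $\max_yh_y-1$ is therefore within $\epsilon/2$ of $f$.

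If $\|x-y\|_\infty\ge2/N$, then $b_y(x)\ge1$ and so $h_y(x)=0$. Color the subcubes with $2^d$ colors according to the parities of their $d$ indices. Distinct centers of one color are at least $4/N$ apart in $\|\cdot\|_\infty$, so at most one of their functions $h_y$ is nonzero at any point of the cube. Consequently,
$$
\max_{y\in Y_N}h_y=\max_{c\in\{0,1\}^d}\ \sum_{y\text{ of color }c}h_y .
$$

Because $\sigma(|t|-1)=\sigma(t-1)+\sigma(-t-1)$, the first layer of each block supplies $b_y$ with $2d$ extra neurons. Treating $b_y$ as one more variable in Appendix A.2, we obtain $h_y$ as a neuron in layer $n+1$. The maximum of the $2^d$ sums takes $d$ further layers and $O(N^d)$ connections.

**Part 2: a prescribed activation.** On $(0,\infty)$, $\rho$ is a polynomial of degree at least two, so $\rho''(t)\ne0$ for some $t>0$. Let $k\ge1$ be the least index with $a_k\ne0$. As $\delta\downarrow0$, uniformly for bounded $u$,
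$$
\frac{\rho(t+\delta u)+\rho(t-\delta u)-2\rho(t)}{\delta^2\rho''(t)}\to u^2,
\qquad
\frac{\rho(\delta u)-a_0}{a_k\delta^k}\to\sigma^k(u).
$$
The function $\sigma^k$ is $C^{k-1}$, and its difference quotients of order $k-1$ converge locally uniformly to $k!\,\sigma$. Thus $u^2$ and $\sigma(u)$ are both locally uniform limits of affine combinations of at most $r$ neurons with activation $\rho$.

In Part 1, the $\sigma^2$ neurons occur only in pairs $\sigma^2(u)+\sigma^2(-u)=u^2$. Replace each such pair, and each $\sigma$ neuron, by one of these combinations. This preserves the depth and multiplies the size by $O(1)$. For fixed $N$, the inputs and parameters of the original network range over a bounded set as $f$ varies. By uniform continuity, layer by layer, sufficiently accurate replacements change the output by less than $\epsilon/2$ for all $x$ and $f$. ∎

## B Discussion of the Optimal Approximation Rate

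The matching lower bound and its proof are due to DeVore et al. (1989). We include the case needed here to make the meaning of optimality precise.

**Theorem 3.** *Let $m\ge1$, let $\theta:F_{n,d}\to\mathbb R^m$ be continuous in the Sobolev norm, and let $\mathcal M:\mathbb R^m\to L_\infty([-1,1]^d)$ be any map. If $\|f-\mathcal M(\theta(f))\|_\infty\le\epsilon$ for all $f\in F_{n,d}$, then $m\ge C\epsilon^{-d/n}$, where $C>0$ depends only on $n$ and $d$.*

*Proof.* Fix a nonzero smooth $\psi\in F_{n,d}$ with compact support in $(-1,1)^d$. Put $N=\lfloor m^{1/d}\rfloor+1$, so that $N^d>m$ and $N\le2m^{1/d}$. For $c\in\mathbb R^{Y_N}$ with $\|c\|_\infty=1$, define
$$
f_c(x)=N^{-n}\sum_{y\in Y_N}c_y\,\psi\bigl(N(x-y)\bigr).
$$
The summands have disjoint supports, so $f_c\in F_{n,d}$ and $\|f_c\|_\infty=N^{-n}\|\psi\|_\infty$.

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of a norm on $\mathbb R^K$ to $\mathbb R^m$, with $K>m$, takes equal values at some pair of antipodal points. Hence $\theta(f_c)=\theta(-f_c)$ for some $c$. A single function is then within $\epsilon$ of both $f_c$ and $-f_c$, which forces
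$$
\epsilon\ge\|f_c\|_\infty\ge2^{-n}\|\psi\|_\infty\,m^{-n/d}.
$$
Rearranging gives the claim. ∎

The networks of Theorem 1 satisfy the continuity hypothesis, so their size is optimal in this sense. The hypothesis is missing from the restatement in Appendix B of Zhuo et al. (2025), and it cannot be dropped. With discontinuously chosen weights, very deep ReLU networks already achieve faster rates (Yarotsky, 2018; Yarotsky & Zhevnerchuk, 2020; Nagler, 2026).
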